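\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{aMI}{Assumption MI}
\newtheorem*{aSD}{Assumption SD}
\newtheorem*{aU}{Assumption U}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ho}{\hat\omega}
\newcommand{\tw}{\tilde\omega}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\normalsize\bfseries EFFICIENT ESTIMATION WITH MANY GAUSSIAN INSTRUMENTS\\ AND AN UNKNOWN ERROR DISTRIBUTION}
\author{Claude}
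\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I derive the semiparametric efficiency bound in a linear instrumental variables model in which the number of instruments is proportional to the sample size and the error density is unknown. The instruments are Gaussian with an unknown covariance matrix, and the first-stage coefficients are unrestricted. The bound is Bekker's variance formula, with the error covariance matrix replaced by a matrix computed from the Fisher information of a smoothed error density. The amount of smoothing solves a scalar equation. I assume that this equation has a unique simple root, as it does for log-concave and Student errors. The limited information maximum likelihood and efficient minimum distance estimators attain the bound only if the errors are normal. I construct a cross-fitted estimator that attains it without knowledge of the error density.

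\vspace{1ex}\noindent\textbf{Keywords:} Instrumental Variables, Many Instruments, Semiparametric Efficiency, Incidental Parameters, Invariance, Cross-Fitting.
\end{abstract}

\section{Introduction}

This paper determines how precisely one can estimate $\beta$, the coefficient on an endogenous regressor, when the number of instruments $k$ is a fixed fraction $\alpha$ of the sample size $n$ and the error distribution is unknown. With normal errors, the limited information maximum likelihood (LIML) estimator is efficient among invariant estimators, and its variance is given by the formula of Bekker (1994). Koles\'ar (2018) showed that normality matters for this conclusion. His efficient minimum distance (EMD) estimator makes the best use of the quadratic statistics on which LIML is based, and it can improve on LIML if the errors are not normal and leverage varies across observations.

Quadratic statistics are not sufficient without normality. With few instruments, the remaining information can be recovered by estimating the error density from the residuals (Cattaneo, Crump and Jansson, 2012). Koles\'ar (2018, Section 4.2) points out that this density estimator is inconsistent when $\alpha>0$. That leaves open how much information the data contain, and whether a feasible estimator can use all of it. I answer both questions for Gaussian instruments with an unknown covariance matrix, allowing for arbitrary first-stage coefficients.

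First, I prove a local asymptotic minimax bound that applies to all estimators. It equals the classical bound in a model with a single instrument, in which a Gaussian component with variance $\sigma_*^2$ has been moved from the first-stage signal to the first-stage error. The number $\sigma_*^2$ solves an explicit equation. Equivalently, the bound is Bekker's formula evaluated at an effective covariance matrix $\Omega_*$.

Second, I compare the bound with existing benchmarks. LIML and EMD attain it if and only if the errors are normal, and their efficiency loss can be arbitrarily large even for elliptical errors. One might guess that the bound obtains by substituting the inverse Fisher information of the errors into Bekker's formula. That variance is unattainable unless the first-stage error is an affine function of the structural error plus independent normal noise.

Third, I construct an estimator that attains the bound, together with consistent standard errors. It splits the sample into folds, builds one instrument for each fold from the other folds, and averages the resulting just-identified estimates. Any invariant first stage that asymptotically attains the optimal prediction error can be used, with no requirement on its rate of convergence. I give one that runs in polynomial time.

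Two literatures bear on these results. The first concerns efficiency with many instruments. Hahn (2002), Chamberlain (2007) and Chioda and Jansson (2009) study normal errors. For other error distributions, optimality has been established within classes of estimators. Anderson, Kunitomo and Matsushita (2010) and Koles\'ar (2018) consider functions of quadratic statistics. S{\o}lvsten (2020), the closest antecedent, improves on LIML under thick tails by transforming the structural residuals, and finds an optimal member of the resulting class. These papers allow more general designs than I do, but they do not give a bound over all estimators with non-normal errors. The least favorable prior below is a relative of the random-effects prior of Chamberlain and Imbens (2004).

The second literature concerns regression with proportionally many Gaussian regressors. Gaussian smoothing of the error density appears in the work on M-estimation by Bean, Bickel, El Karoui and Yu (2013) and Donoho and Montanari (2016), and Barbier et al.\ (2019) characterize Bayes prediction errors by fixed-point equations. Those results concern errors of constant order, while the problem here is at order $n^{-1/2}$. I borrow from this literature the cavity method, the use of a weak Gaussian signal to concentrate a posterior (see Barbier, 2021), and the message-passing iteration of Ma and Ping (2017) and Rangan, Schniter and Fletcher (2019). Jiang, Mukherjee, Sen and Sur (2022) show that covariances between cross-fitted estimates can matter in this regime. A main step below is to show that they are negligible for the efficient score.

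Section~\ref{sec:setup} describes the model. Section~\ref{sec:bound} gives the bound, Section~\ref{sec:est} the estimator, and Section~\ref{sec:concl} discusses what is not covered. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

\subsection{Model and assumptions}

The data are $(y_i,x_i,z_i)\in\R\times\R\times\R^k$, $i=1,\dots,n$, where
\begin{equation}
y_i=x_i\beta+\epsilon_i,\qquad x_i=\mu_i+v_i,\qquad \mu_i=z_i'\pi .
\end{equation}

\begin{aMI}[Many instruments]
The vectors $(z_i,\epsilon_i,v_i)$ are i.i.d., $z_i\sim\N(0,\Sigma)$ is independent of $(\epsilon_i,v_i)$, $\Sigma$ is positive definite, $\Xi=\pi'\Sigma\pi>0$, and $k/n\to\alpha\in(0,1)$.
\end{aMI}

\begin{aSD}[Smooth density]
The density $f$ of $(\epsilon_i,v_i)$ belongs to $\mathcal F_L$ for some $L<\infty$. Here $\mathcal F_L$ is the set of positive densities with $\E[\epsilon_i^2+v_i^2]\le L$ such that the Hessian of $\log f$ is bounded by $L$ and is $L$-Lipschitz.
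\end{aSD}

None of $\pi,\Sigma,f,L$ is known. The errors need not have mean zero, which amounts to including an intercept in each equation. Assumption SD allows skewness and thick tails. For example, it covers the bivariate Student distribution with more than two degrees of freedom.

Let $\theta=(\beta,\Xi,f)$ and $\Theta_L=[-L,L]\times[1/L,L]\times\mathcal F_L$, with the $L^1$ distance on densities. I write $\theta_n\to\theta$ if the sequence converges within some $\Theta_L$.

\subsection{Invariance and the variance of LIML}

Call an estimator of $\beta$ invariant if it is unchanged when every $z_i$ is multiplied by the same nonsingular matrix. This holds for any estimator that uses the instruments only through their projection matrix. A suitable matrix turns $\Sigma$ into the identity and $\pi$ into $(\sqrt\Xi,0,\dots,0)'$. The distribution of an invariant estimator therefore depends only on $\theta$. Thus Gaussian instruments let invariance remove the incidental parameters even when the errors are not normal.

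Under Assumption MI the leverages are asymptotically equal, so the skewness and kurtosis corrections in Koles\'ar (2018, Section 4.2) vanish. Under his moment conditions, LIML and EMD then both have asymptotic variance
\begin{equation}\label{eq:bekker}
\V(\Omega)=\frac{\Omega_{11}}{\Xi}+\tau_\alpha\frac{\det\Omega}{\Xi^2},\qquad \tau_\alpha=\frac{\alpha}{1-\alpha},
\end{equation}
where $\Omega$ is the covariance matrix of $(\epsilon_i,v_i)$.

\section{Efficiency bound}\label{sec:bound}

This section defines the bound through a model with one instrument, shows that no estimator improves on it, and compares it with~\eqref{eq:bekker}.

\subsection{A model with one instrument}

Suppose we had a forecast $m$ of $\mu$ with error variance $\sigma^2\in[0,\Xi]$. To describe this situation, let $m\sim\N(0,\Xi-\sigma^2)$, $\xi\sim\N(0,1)$ and $(\epsilon,v)\sim f$ be independent, and put
\begin{equation}\label{eq:scalar}
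\mu=m+\sigma\xi,\qquad u=v+\sigma\xi,\qquad x=m+u,\qquad y=x\beta+\epsilon .
\end{equation}
I call this the \emph{scalar model} at $\sigma$. Let $f_\sigma$ be the density of $(\epsilon,u)$, let $\psi_\sigma=-\nabla\log f_\sigma$, and let $I(\sigma)=\E[\psi_\sigma\psi_\sigma']$ be its Fisher information matrix. Write $\psi$ for $\psi_0$. With $m$ as the instrument, the classical efficient score for $\beta$ is $m\varphi_\sigma(\epsilon,u)$ and its variance is $J(\sigma)$, where
\begin{equation}
\varphi_\sigma=\psi_{\sigma,1}-\gamma_\sigma\psi_{\sigma,2},\qquad
\gamma_\sigma=\frac{I_{12}(\sigma)}{I_{22}(\sigma)},\qquad
J(\sigma)=\frac{\Xi-\sigma^2}{[I(\sigma)^{-1}]_{11}} .
\end{equation}
The value of $\sigma$ that corresponds to many instruments solves
\begin{equation}\label{eq:root}
\sigma^2I_{22}(\sigma)=\alpha\,\frac{\Xi-\sigma^2}{\Xi-\alpha\sigma^2},\qquad 0<\sigma^2<\Xi .
\end{equation}
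A root exists, since the left side is the smaller one at $\sigma=0$ and the larger one at $\sigma^2=\Xi$.

\begin{aU}[Uniqueness]
Equation~\eqref{eq:root} has a unique root $\sigma_*$, and the derivatives of its two sides differ at $\sigma_*$.
\end{aU}

Recall that a random variable $v$ is self-decomposable if, for each $c\in(0,1)$, it has the distribution of $cv$ plus an independent variable.

\begin{lemma}\label{lem:unique}
Suppose Assumption SD holds, and that for each $\epsilon$ the distribution of $v$ given $\epsilon$ is log-concave or self-decomposable. Then Assumption U holds for every $\alpha$ and $\Xi$.
\end{lemma}

Student and generalized hyperbolic distributions are self-decomposable (Halgreen, 1979). The lemma places no shape restriction on the marginal distribution of $\epsilon$.

\subsection{Lower bound}

Define
\begin{equation}\label{eq:Vstar}
\V_*=\frac{1}{J(\sigma_*)}=\frac{[I(\sigma_*)^{-1}]_{11}}{\Xi-\sigma_*^2}.
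\end{equation}
For a smooth function $h$ with compact support, let $\theta_t$ be the path through $\theta$ given by
\begin{equation}\label{eq:path}
\beta_t=\beta+t,\qquad \Xi_t=(1-\gamma_{\sigma_*}t)^2\,\Xi,\qquad f^{t}(\epsilon,v)\propto (fe^{th})(\epsilon+tv,v).
\end{equation}

\begin{theorem}\label{th:lower}
Suppose Assumptions MI, SD and U hold. For every $\eta>0$ there is an $h$ such that every sequence of estimators satisfies
\[
\lim_{\bar t\to\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le\bar t/\sqrt n}\ \sup_{(\pi,\Sigma):\,\pi'\Sigma\pi=\Xi_t}
\E\min\{n(\hat\beta-\beta_t)^2,\,4\bar t^{\,2}\}\ \ge\ \V_*-\eta .
\]
\end{theorem}

For an invariant estimator the inner supremum is redundant, so the bound holds at every $(\pi,\Sigma)$. As a minimax bound, it also holds in any model that contains this one, such as a model that leaves the distribution of the instruments unrestricted.

The proof draws the direction $\omega$ of $\pi$ uniformly from the unit sphere and sets $\Sigma=I_k-a\omega\omega'$, with $a$ close to $\alpha$. Let $Z$ be the matrix of instruments. This choice of $\Sigma$ contributes the factor $\exp(-\tau_a\norm{Z\omega}^2/2)$ to the likelihood, which has the form of the Chamberlain--Imbens prior. The problem is then to compute the Fisher information of an integrated likelihood that has no closed form.

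\subsection{Comparison with LIML and minimum distance}

Let $\iota=(0,1)'$ and $\Omega_*=I(\sigma_*)^{-1}-\sigma_*^2\iota\iota'$.

\begin{proposition}\label{pr:compare}
Under Assumptions SD and U:
\begin{enumerate}
\item[(i)] $\V_*=\V(\Omega_*)$, and $I(0)^{-1}\preceq\Omega_*\preceq\Omega$.
\item[(ii)] $\V_*\le\V(\Omega)$, with equality if and only if $f$ is normal.
\item[(iii)] $\V_*\ge\V(I(0)^{-1})$, with equality if and only if $v$ given $\epsilon$ is normal with an affine mean and a constant variance.
\end{enumerate}
\end{proposition}

With few instruments, adaptive estimation of the reduced form gives the variance $[I(0)^{-1}]_{11}/\Xi$. By part (iii), that variance is never attainable when $\alpha>0$. The gain over LIML in part (ii) can still be large. For Student errors with degrees of freedom decreasing to two, $\V(\Omega)$ diverges, while $\V_*\le\V(I(\sqrt\Xi)^{-1})$ stays bounded. The efficiency of LIML under elliptical errors found by Anderson et al.\ (2010) is therefore specific to quadratic statistics.

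\section{Efficient estimation and inference}\label{sec:est}

In this section I first construct a forecast of $\mu_i$ whose error variance solves~\eqref{eq:root}, and then use it as an instrument.

\subsection{First stage}\label{sec:first}

Given a training sample of size $N$ with instrument matrix $Z$, let $P=Z(Z'Z)^{-1}Z'$ and
\[
H=P-\frac{k}{N-k}(I_N-P).
\]
This is the matrix behind the minimum distance objective function in Koles\'ar (2018). I apply it repeatedly, with a nonlinear transformation between applications. A \emph{recipe} is a finite list of functions $g_1,\dots,g_T$ of $(y,x,r)\in\R^3$, each the sum of a bounded Lipschitz function and a multiple of $r$. Starting from $r^0=0\in\R^N$, it computes
\begin{equation}\label{eq:recipe}
g^t=\bigl(g_t(y_i,x_i,r_i^{t-1})\bigr)_{i\le N},\qquad r^t=Hg^t,\qquad \hat\pi=(Z'Z)^{-1}Z'g^T .
\end{equation}
List, in order of description length, the recipes whose functions are piecewise linear with finitely many pieces and rational coefficients. Given $N$ observations, set aside $\lceil\sqrt N\rceil$ of them and run the first $\lceil\log N\rceil$ recipes on the rest. Select the $\hat\pi$ that minimizes $\sum_i(x_i-z_i'\hat\pi)^2$ over the observations set aside. This rule runs in polynomial time, and its forecasts $z'\hat\pi$ are invariant.

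\begin{proposition}\label{pr:first}
Suppose Assumption MI holds for samples of size $N$ with $k/N\to a\in(0,1)$, and that $\theta_N\to\theta$. Suppose that at $\theta$, equation~\eqref{eq:root} with $a$ in place of $\alpha$ has a unique root $\bar\sigma$. Then
\begin{equation}\label{eq:risk}
(\hat\pi-\pi)'\Sigma(\hat\pi-\pi)\le\bar\sigma^2+o_p(1).
\end{equation}
\end{proposition}

The search over recipes is only a device for handling an unknown $f$. The proof identifies the update that is being approximated: given a forecast $m$ with error variance $\sigma^2$, apply $H$ to $m+\psi_{\sigma,2}(\epsilon,x-m)/I_{22}(\sigma)$.

\subsection{Second stage}

Split the sample into $K$ folds of equal size $M$, discarding fewer than $K$ observations if necessary. For $i$ in fold $j$, let $w_i=z_i'\hat\pi_{-j}$, where $\hat\pi_{-j}$ is computed from the other folds. This is the split-sample instrument of Angrist and Krueger (1995) with a different first stage.

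Within the fold, I estimate the regression of $Y_i=(y_i,x_i)'$ on $w_i$ by the moment-based adaptive method of Newey (1988). Enumerate the nonzero points of $\mathbb Q^2$, up to sign, as $t_1,t_2,\dots$. Let $q(Y)$ be the vector with entries $1$, $\cos t_l'Y$ and $\sin t_l'Y$ for $l\le p$. With sums running over fold $j$, let $\tilde\kappa=\sum_iw_iY_i/\sum_iw_i^2$. Let $\hat G$ and $\hat W$ be the averages of the Jacobian of $q$ and of $qq'$ at the residuals $Y_i-\tilde\kappa w_i$. Put
\begin{gather*}
\hat\kappa=\tilde\kappa+(\hat G'\hat W^{-1}\hat G)^{-1}\hat G'\hat W^{-1}\,\frac{\sum_iw_i\,q(Y_i-\tilde\kappa w_i)}{\sum_iw_i^2},\\
\hat\beta_j=\frac{\hat\kappa_1}{\hat\kappa_2},\qquad
\hat\V_j=\frac{(1,-\hat\beta_j)(\hat G'\hat W^{-1}\hat G)^{-1}(1,-\hat\beta_j)'}{\hat\kappa_2^2\sum_iw_i^2/M}.
\end{gather*}
Finally, let $\hat\beta$ and $\hat\V$ be the averages of $\hat\beta_j$ and $\hat\V_j$ over the $K$ folds.

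\begin{theorem}\label{th:upper}
Suppose Assumption MI holds, and use any first-stage rule with invariant forecasts for which Proposition~\ref{pr:first} holds. There are sequences $K_n,p_n\to\infty$, not depending on the unknown parameters, with the following property. If $\theta$ satisfies Assumptions SD and U and $\theta_n\to\theta$, then under $\theta_n$ and any $(\pi,\Sigma)$ with $\pi'\Sigma\pi=\Xi_n$,
\[
\sqrt n(\hat\beta-\beta_n)\Rightarrow\N(0,\V_*),\qquad \hat\V\overset{p}{\to}\V_* .
\]
\end{theorem}

Since the convergence is locally uniform, the risk of $\hat\beta$ in Theorem~\ref{th:lower} is at most $\V_*$ along every path. Hence $\V_*$ is the exact efficiency bound, and Wald intervals with standard error $(\hat\V/n)^{1/2}$ are asymptotically valid.

The usual argument for cross-fitting does not apply here. The first stage is inconsistent, so the instrument in each fold depends on the errors in the other folds even in the limit. The proof instead uses the orthogonality of $\varphi_\sigma$ to $\psi_{\sigma,2}$, the function through which the errors of an observation affect an optimal first stage.

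\section{Conclusion}\label{sec:concl}

With proportionally many Gaussian instruments, the efficiency bound under an unknown error density is Bekker's variance evaluated at $\Omega_*$, and a feasible estimator attains it. Every non-normal density covered by the assumptions allows a strict improvement on LIML and EMD.

The estimator uses normality of the instruments to make the forecast independent of its error, and it need not be consistent in other designs. I have not treated many exogenous regressors, or densities for which~\eqref{eq:root} has several roots. The proof also gives no explicit rates for $K_n$ and $p_n$.

\appendix
\section*{Appendix}

Appendix~\ref{app:lem} contains auxiliary results, and Appendix~\ref{app:proofs} proves the statements in the text. A dot denotes the derivative of a function of one variable, $\norm\cdot_F$ the Frobenius norm, and $\norm\cdot_p$ the $L^p$ norm. Define
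\[
s_\sigma(\mu,\epsilon,v)=\mu(\psi_1-\gamma_\sigma\psi_2)+h_\sigma,\qquad
h_\sigma=\sigma^2\,\partial_v\{(\psi_1-\gamma_\sigma\psi_2)f\}/f ,
\]
where $\psi_1,\psi_2$ are the components of $\psi(\epsilon,v)$. Note that $\E[s_\sigma\mid\mu]=0$. In the scalar model at $\sigma$, let $\bar\E$ denote expectation given $(m,\epsilon,u)$. Integration by parts gives
\begin{subequations}
\begin{gather}
\bar\E\psi=\psi_\sigma,\qquad \bar\E[\sigma\xi]=\sigma^2\psi_{\sigma,2},\label{eq:tweedie}\\
\E[\partial_u\varphi_\sigma]=\E[\varphi_\sigma\psi_{\sigma,2}]=0,\label{eq:orth}\\
\bar\E s_\sigma=m\varphi_\sigma(\epsilon,u).\label{eq:proj}
\end{gather}
\end{subequations}
The last identity uses $\bar\E[\sigma\xi(\psi_1-\gamma_\sigma\psi_2)]=-\bar\E h_\sigma$.

\section{Auxiliary Lemmata}\label{app:lem}

\begin{alemma}\label{lem:reg}
(i) $\mathcal F_L$ is compact, and convergence in $\mathcal F_L$ implies locally uniform convergence of $\log f$ and its first two derivatives. (ii) Let $f$ range over $\mathcal F_L$, and $\sigma,\varsigma$ over a compact subset of $(0,\infty)$. Then $\psi_\sigma(\epsilon,u)$ and its derivatives of every order in $(u,\sigma)$ are continuous in $(f,\sigma,\epsilon,u)$. Evaluated at $u=v+\varsigma\xi$, they have uniformly bounded moments of every order, as does $\psi(\epsilon,v)$.
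\end{alemma}

\begin{proof}
The bound on the Hessian gives $f(e-t)\ge f(e)\exp(t'\psi(e)-L\norm t^2/2)$ for $e,t\in\R^2$. Integrating over $e$ gives $\E\exp(t'\psi)\le\exp(L\norm t^2/2)$, and integrating over $t$ gives $f\le L$. Together with the bound on second moments, this yields a point in a fixed ball at which $|\log f|$ and $\norm\psi$ are bounded by a constant. Part (i) follows from the Arzel\`a--Ascoli theorem, tightness, and Scheff\'e's lemma.

Differentiating the ratio of integrals $\psi_\sigma=\bar\E\psi$ shows that each derivative is a polynomial in $1/\sigma$ and the conditional moments of $(\psi,\xi)$. Continuity follows by dominated convergence, and the moment bounds for $\varsigma=\sigma$ by Jensen's inequality. For other $\varsigma$, use H\"older's inequality and the fact that the likelihood ratio of $\N(0,\varsigma^2)$ to $\N(0,\sigma^2)$ has a uniformly bounded moment of some order above one.
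\end{proof}

It follows that $I(\sigma)$ and its derivative are continuous in $(f,\sigma)$ for $\sigma>0$. Also $0\prec I(\sigma)\preceq I(0)$. Hence Assumption U defines a relatively open subset of $\Theta_L$, on which $\sigma_*$ is continuous.

\paragraph{A random-effects model.}
Lemmata~\ref{lem:conc}--\ref{lem:folds} use the following setting. Let $\Theta$ be a compact subset of some $\Theta_L$ on which Assumption U holds, and let $\theta_n\to\theta$ in $\Theta$. All quantities are computed under $\theta_n$, and I suppress the index. Write $s=s_{\sigma_*}$ and $J=J(\sigma_*)$. Fix a large integer $K$, and put $\delta=1/K$, $M=\delta n$ and $a=\alpha/(1-\delta)$. The constants $C$, the constants in $O(\cdot)$, and the required size of $K$ depend only on $\Theta$ and $\alpha$. Terms $o(1)$ vanish as $n\to\infty$ with $K$ fixed.

Let $\omega$ be uniform on the unit sphere in $\R^k$, and set
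\[
\Sigma=I_k-a\omega\omega',\qquad \pi=b\omega,\qquad b=\sqrt{\Xi/(1-a)},
\]
so that $\pi'\Sigma\pi=\Xi$. Given $\omega$, the variables $O_i=(z_i,\epsilon_i,x_i)$, $i=1,2,\dots$, are i.i.d. Their density with respect to the product of $\N(0,I_k)$ and Lebesgue measure is $\Lk_i(z_i'\omega)$, where
\[
\Lk_i(\zeta)=(1-a)^{-1/2}e^{-\tau_a\zeta^2/2}f(\epsilon_i,x_i-b\zeta).
\]
With $\ell_i=\log\Lk_i$, we have $\dot\ell_i(z_i'\omega)=-\tau_a\mu_i/b+b\psi_2(\epsilon_i,v_i)$.

Let $X_\lambda=\lambda\omega+B_\lambda$, where $B$ is an independent standard Brownian motion in $\R^k$. Let $\G_N$ be generated by $O_1,\dots,O_N$ and $X_\lambda$. Angle brackets denote expectation over a draw $\tw$ from the posterior of $\omega$ given $\G_N$. Let $\ho$ and $\C$ be the posterior mean and covariance matrix, and put
\[
Q=\norm{\ho}^2,\qquad R=\omega'\ho,\qquad c(Q)=\frac{b(1-a)}{1-aQ},\qquad \sigma^2(Q)=\Xi\,\frac{1-Q}{1-aQ}.
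\]
Let $\lambda_n=n^{4/5}$. Call $(N,\lambda)$ \emph{good} if $\lambda\in[\lambda_n,2\lambda_n]$ and $\E\norm\C_F^2\le3/\lambda_n$.

\begin{alemma}\label{lem:conc}
For each $N$, the pair $(N,\lambda)$ is good for at least two thirds of $\lambda\in[\lambda_n,2\lambda_n]$. If it is good, then $\E(R-Q)^2\le7/\lambda_n$.
\end{alemma}

\begin{proof}
The filtering equation is $d\ho=\C\,(dX_\lambda-\ho\,d\lambda)$, so $d\E Q/d\lambda=\E\norm\C_F^2$. Since $0\le Q\le1$, the first claim follows from Markov's inequality.

Let $A=\E(R-Q)^2=\E[\ho'\C\ho]$ and $d=\tw-\ho$. The posterior depends on $X_\lambda$ through the factor $\exp(X_\lambda'\tw)$. The divergence of $\C\ho$ with respect to $X_\lambda$ is therefore $\norm\C_F^2+\langle\norm d^2d'\ho\rangle$. As $\norm d^2=1-Q-2d'\ho$, this equals $\norm\C_F^2-2\ho'\C\ho$. Gaussian integration by parts in $B_\lambda$ gives
\[
\E[X_\lambda'\C\ho]=\lambda A+\lambda(\E\norm\C_F^2-2A).
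\]
Also $\E[X_\lambda'\C X_\lambda]=\E\var(X_\lambda'\omega\mid\G_N)\le\var(X_\lambda'\omega)=\lambda$. By the Cauchy--Schwarz inequality, $A\le\E\norm\C_F^2+\sqrt{A/\lambda}$, and so $A\le2\E\norm\C_F^2+1/\lambda$.
\end{proof}

\begin{alemma}\label{lem:cavity}
Let $(N,\lambda)$ be good. Write $O_{N+1}=(z,\epsilon,x)$ and $m=c(Q)z'\ho$, and let $\ho^+=\E[\omega\mid\G_{N+1}]$. Then:
\begin{enumerate}
\item[(i)] $\E\norm{\ho^+-\ho}\to0$.
\item[(ii)] The expected total variation distance between the law of $(m,\epsilon,x)$ given $\G_N$ and its law in the scalar model at $\sigma(Q)$ tends to zero.
\item[(iii)] Let $g_n(\mu,\epsilon,v)$ be continuous functions that converge locally uniformly and have bounded second moments. Then $\E[g_n\mid\G_{N+1}]-\bar g_n(m,\epsilon,x)=o_p(1)$, where $\bar g_n=\bar\E g_n$ is computed in the scalar model at $\sigma(Q)$.
\end{enumerate}
\end{alemma}

\begin{proof}
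Let $\E_0$ denote expectation when $z\sim\N(0,I_k)$ is independent of $\G_N$. For bounded continuous $F$, let $\bar F=\E_\xi F(z'\ho+\sqrt{1-Q}\,\xi)$. I claim that
\begin{equation}\label{eq:clt}
\E_0\bigl(\langle F(z'\tw)\rangle-\bar F\bigr)^2\to0 .
\end{equation}
Expand the square using two independent posterior draws $\ho+d_1$ and $\ho+d_2$, and integrate over $z$. The result is the expectation of a continuous function of the Gram matrix of $(\ho,d_1,d_2)$. This function vanishes at $\operatorname{diag}(Q,1-Q,1-Q)$. The Gram matrix differs from that value by $o_p(1)$, because $\E(d_1'd_2)^2=\E\norm\C_F^2$, $\E(d_1'\ho)^2=\E(R-Q)^2$, and $\norm{d_1}^2=1-Q-2d_1'\ho$. This proves~\eqref{eq:clt}.

Suppose first that $|g_n|\le1$, and write $\Lk=\Lk_{N+1}$. For fixed $(\epsilon,x)$, the functions $F_n(\zeta)=g_n(b\zeta,\epsilon,x-b\zeta)\Lk(\zeta)$ converge uniformly, so $\E_0|\langle F_n\rangle-\bar F_n|\to0$. This quantity is at most twice the marginal density of $(\epsilon,x)$, which converges in $L^1$. Hence
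\begin{equation}\label{eq:L1}
\int\E_0|\langle F_n\rangle-\bar F_n|\,d\epsilon\,dx\to0,\qquad
\int\E_0|\langle\Lk\rangle-\bar\Lk|\,d\epsilon\,dx\to0 .
\end{equation}
The density of $O_{N+1}$ given $\G_N$ is $\langle\Lk\rangle$. The density $\bar\Lk$ arises from tilting the standard normal law of $(z,\xi)$ by $e^{-\tau_a\zeta^2/2}$, with $\zeta=z'\ho+\sqrt{1-Q}\,\xi$, and setting $x=b\zeta+v$. Under the tilted law, $b\zeta\sim\N(0,\Xi)$, and $b\zeta$ given $z$ is $\N(m,\sigma^2(Q))$. This is the scalar model, which proves (ii).

The two conditional means in (iii) are $\langle F_n\rangle/\langle\Lk\rangle$ and $\bar F_n/\bar\Lk$. Their expected absolute difference is at most the sum of the integrals in~\eqref{eq:L1}. For unbounded $g_n$, truncate. The conditional mean of the remainder is small in probability under each of the two laws, and (ii) lets us pass from one law to the other.

Finally, $\E\norm{\ho^+-\ho}=\int\E_0\norm{\langle(\tw-\ho)\Lk\rangle}\,d\epsilon\,dx$. The integrand is at most $C\E\norm\C_F^{1/2}$, and at most twice the density of $(\epsilon,x)$. This proves (i).
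\end{proof}

\begin{alemma}\label{lem:fp}
Let $(N,\lambda)$ be good, with $N/n\to\nu\in[1-2\delta,1+\delta]$. Then $\sigma(Q)$ converges in probability to a constant $\sigma_\nu=\sigma_*+O(\delta)$. Moreover, $\bar\sigma=\sigma_{1-\delta}$ is the unique root of~\eqref{eq:root} with $a$ in place of $\alpha$.
\end{alemma}

\begin{proof}
Let $Q^+=\norm{\ho^+}^2$. The tangent vector field $\vartheta(\tw)=\ho^+-(\tw'\ho^+)\tw$ on the sphere has divergence $-(k-1)\tw'\ho^+$. Integration by parts under the posterior given $\G_{N+1}$ yields
\[
(k-1)Q^+=\E\Bigl[\sum_{i\le N+1}\dot\ell_i(z_i'\omega)\,z_i'\vartheta(\omega)+X_\lambda'\vartheta(\omega)\Bigm|\G_{N+1}\Bigr].
\]
The last term has absolute mean at most $2\E|X_\lambda'\omega|=o(n)$. Multiply by $F(Q^+)$ for a continuous $F$, take expectations, and use exchangeability. By Lemmata~\ref{lem:conc} and~\ref{lem:cavity}(i), both $Q^+$ and $\omega'\ho^+$ may then be replaced by $Q$. Writing $\zeta=z_{N+1}'\omega$ and $\dot\ell=\dot\ell_{N+1}(\zeta)$, we get
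\[
\frac\alpha\nu\E[F(Q)Q]=\E\bigl[F(Q)\bigl\{\E[\dot\ell\mid\G_{N+1}]\,\E[\zeta\mid\G_{N+1}]-Q\dot\ell\zeta\bigr\}\bigr]+o(1).
\]
The product $\dot\ell\zeta$ is independent of $Q$ and has mean $-a$. By Lemma~\ref{lem:cavity} and uniform integrability, the product of conditional means can be evaluated in the scalar model at $\sigma=\sigma(Q)$. Put $\rho=\sigma^2/\Xi$ and $\bar\mu=m+\sigma^2\psi_{\sigma,2}$. By~\eqref{eq:tweedie} and $\tau_a/b^2=a/\Xi$, its mean there is
\[
\E[\psi_{\sigma,2}\bar\mu]-\frac a\Xi\E\bar\mu^2=\sigma^2I_{22}(\sigma)(1-a\rho)-a(1-\rho).
\]
Since $Q=(1-\rho)/(1-a\rho)$, we conclude that $\E[F(Q)\Phi(\sigma(Q))]\to0$, where
\[
\Phi(\sigma)=\sigma^2I_{22}(\sigma)(1-a\rho)-a(1-\rho)-\Bigl(\frac\alpha\nu-a\Bigr)\frac{1-\rho}{1-a\rho}.
\]
Taking $F=\Phi\circ\sigma$ shows that $\Phi(\sigma(Q))=o_p(1)$.

If $a=\alpha/\nu$, then $\Phi=0$ is equation~\eqref{eq:root} with $a$ in place of $\alpha$. In general, $\Phi$ differs by $O(\delta)$ from its value at $(a,\nu)=(\alpha,1)$, uniformly in $\sigma$, and so does its derivative near $\sigma_*$. By Assumption U and compactness, for large $K$ it has a unique zero, which lies within $O(\delta)$ of $\sigma_*$.
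\end{proof}

For an observation $O=(z,\epsilon,x)$ not used in $\G_N$, define, with $m=c(Q)z'\ho$,
\[
e(O)=m\,\varphi_{\sigma(Q)}(\epsilon,x-m),\qquad
D(O)=c(Q)\,(\varphi_{\sigma(Q)}-m\,\partial_u\varphi_{\sigma(Q)})(\epsilon,x-m).
\]
Thus $D$ is the derivative of $e$ with respect to $z'\ho$. Set both to zero unless $|\sigma(Q)-\sigma_*|\le\eta_0$. Here $\eta_0>0$ is a constant small enough that this interval stays away from $0$ and $\sqrt\Xi$, uniformly on $\Theta$.

\begin{alemma}\label{lem:orth}
Given $(\omega,\G_N)$, the variables $e$ and $D$ have bounded moments of every order, and
\[
|\E[e\mid\omega,\G_N]|\le C(R-Q)^2,\qquad |\E[D\,\dot\ell(z'\omega)\mid\omega,\G_N]|\le C|R-Q| .
\]
If $|\sigma(Q)-\sigma_*|\le\eta_0$, then also $|\E[e^2\mid\omega,\G_N]-J(\sigma(Q))|\le C|R-Q|$.
\end{alemma}

\begin{proof}
Condition on $(\omega,\G_N)$, and drop the argument $Q$. The pair $(m,d)$, with $d=\mu-m$, is centered normal and independent of $(\epsilon,v)$. We have $\var m=c^2(Q-aR^2)$ and $\cov(m,\mu)=cb(1-a)R$. When $R=Q$, this is the scalar model at $\sigma$.

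For every $R$, $\var d\ge(1-a)(b-c)^2$, so Lemma~\ref{lem:reg} gives the moment bounds. The derivative of a Gaussian expectation with respect to the covariance matrix is an expectation of second derivatives. Hence the means of $e^2$, $D\dot\ell$ and $\partial_u\varphi_\sigma(\epsilon,v+d)$ are Lipschitz in $R$. This proves the last claim.

By Stein's identity, the mean of $e$ is $\cov(m,d)\,\E[\partial_u\varphi_\sigma(\epsilon,v+d)]$. Both factors vanish at $R=Q$, the second by~\eqref{eq:orth}, which gives the quadratic bound. Finally, at $R=Q$, \eqref{eq:tweedie} and~\eqref{eq:orth} give
\[
\E[D\mu]=c\sigma^2\E[\varphi_\sigma\psi_{\sigma,2}]-c\,\E[m^2]\,\E[\partial_u\varphi_\sigma]=0,\qquad
\E[D\psi_2]=c\,\E[\varphi_\sigma\psi_{\sigma,2}]=0 .
\]
Thus the mean of $D\dot\ell$ vanishes at $R=Q$.
\end{proof}

Let $s_i=s(\mu_i,\epsilon_i,v_i)$, $S_N=n^{-1/2}\sum_{i\le N}s_i$, and $\hat S_N=\E[S_N\mid\G_N]$.

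\begin{alemma}\label{lem:score}
There are $N\in[n,n+M)$ and $\lambda$ such that $\hat S=\hat S_{N+1}$ satisfies $|\E\hat S^2-J|\le C\sqrt\delta+o(1)$, and its law is within $C\sqrt\delta+o(1)$ of $\N(0,J)$ in Wasserstein distance.
\end{alemma}

\begin{proof}
For each $\lambda$, $\hat S_N$ is a martingale in $N$ with $\E\hat S_{n+M}^2\le C$. Let $\Delta=\sqrt n(\hat S_{N+1}-\hat S_N)$. The average of $\E\Delta^2$ over $N\in[n,n+M)$ is at most $C/\delta$. By Markov's inequality and Lemma~\ref{lem:conc}, we can choose a good $(N,\lambda)$ with $\norm\Delta_2\le C/\sqrt\delta$. Passing to subsequences, assume $N/n\to\nu$.

Let $F$ have $|\dot F|\le1$ and $|\ddot F|\le C$, and let $\hat s=\E[s_{N+1}\mid\G_{N+1}]$. By exchangeability and $\E[s_{N+1}\mid\G_N]=0$,
\begin{align*}
\E[\hat SF(\hat S)]=\E[S_{N+1}F(\hat S)]
&=\frac{N+1}{\sqrt n}\E\bigl[s_{N+1}\{F(\hat S_{N+1})-F(\hat S_N)\}\bigr]\\
&=\frac{N+1}{n}\E[\hat s\Delta\dot F(\hat S_N)]+o(1).
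\end{align*}
The Taylor remainder here is at most $C\norm s_4\norm\Delta_2\norm{\min(1,|\Delta|/\sqrt n)}_4\to0$.

We have $\norm{s-s_{\sigma_\nu}}_2\le C\delta+o(1)$. Lemmata~\ref{lem:cavity} and~\ref{lem:fp}, identity~\eqref{eq:proj} and the fourth-moment bounds therefore give $\norm{\hat s-e}_2\le C\delta+o(1)$, where $e=e(O_{N+1})$. Replacing $\hat s$ by $e$ in the last display costs at most $C\sqrt\delta+o(1)$. Next, $\Delta=\hat s+\sqrt n\,\E[S_N-\hat S_N\mid\G_{N+1}]$, and $S_N$ is a function of $(\omega,\G_N)$. Hence
\[
\E[e\Delta\dot F(\hat S_N)]=\E[e\hat s\dot F(\hat S_N)]
+\sqrt n\,\E\bigl[\E[e\mid\omega,\G_N](S_N-\hat S_N)\dot F(\hat S_N)\bigr].
\]
By Lemma~\ref{lem:orth}, the first term is $J\,\E\dot F(\hat S)+O(\delta)+o(1)$. By the same lemma, H\"older's inequality and $|R-Q|\le2$, the second is at most
\[
C\sqrt n\,\norm{(R-Q)^2}_{4/3}\norm{S_N}_4\le C\sqrt n\,\lambda_n^{-3/4}\to0
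\]
in absolute value. Thus $|\E[\hat SF(\hat S)-J\dot F(\hat S)]|\le C\sqrt\delta+o(1)$, uniformly in $F$. Taking $F$ to be the identity gives the first claim. The second follows by Stein's method, since the solution of Stein's equation for a 1-Lipschitz test function has uniformly bounded first and second derivatives (Chen, Goldstein and Shao, 2011, Lemma 2.4).
\end{proof}

Now split the first $n$ observations into $K$ folds. Choose a $\lambda$ that is good for both $n-M$ and $n-2M$. It need not be the one in Lemma~\ref{lem:score}. Let $\G_{-j}$ be generated by $X_\lambda$ and the folds other than $j$, and let $\ho_{-j}$ be the corresponding posterior mean. Let $\bar Q$ solve $\sigma(\bar Q)=\bar\sigma$, and let $\bar c=c(\bar Q)$. For $\norm w\le1$, put $\bar e(O;w)=\bar cz'w\,\varphi_{\bar\sigma}(\epsilon,x-\bar cz'w)$, and define
\[
U_j=n^{-1/2}\sum_{i\in\text{fold }j}\bigl\{\bar e(O_i;\ho_{-j})-\E[\bar e(O_i;\ho_{-j})\mid\omega,\G_{-j}]\bigr\},\qquad U=\sum_{j=1}^KU_j .
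\]

\begin{alemma}\label{lem:folds}
$\E U^2=J+O(\sqrt\delta)+o(1)$, and $\E[US_N]=J+O(\delta)+o(1)$ for $N\ge n$.
\end{alemma}

\begin{proof}
By Lemmata~\ref{lem:conc} and~\ref{lem:fp}, the conditional law of $(\bar cz_i'\ho_{-j},\mu_i)$ converges to that of $(m,\mu)$ in the scalar model at $\bar\sigma$. Thus $\E U_j^2\to\delta J(\bar\sigma)$. Only terms in fold $j$ contribute to $\E[U_jS_N]$, which therefore converges to $\delta\,\E[m\varphi_{\bar\sigma}s]$. By~\eqref{eq:proj}, this limit is $\delta(J+O(\delta))$. There are fewer than $\delta^{-2}$ pairs of folds, so it remains to prove
\begin{equation}\label{eq:cross}
|\E[U_1U_2]|\le C\delta^{5/2}+o(1).
\end{equation}

\emph{Linearization.} Let $\G$ be generated by $X_\lambda$ and folds $3,\dots,K$, and define $\ho,Q,R,D$ from $\G$. For $j=1,2$, define $U_j^0$ like $U_j$, with $\ho$ in place of $\ho_{-j}$. Conditional centering implies
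\[
\E[U_1U_2]=\E[(U_1-U_1^0)(U_2-U_2^0)].
\]
Let $\Delta_2=\ho_{-1}-\ho$ be the change in the posterior mean due to fold 2, and let $\Delta_1=\ho_{-2}-\ho$. Let $\Pi$ be the projection on the span of $\omega$ and $\ho$, and put
\[
A_j=n^{-1/2}\sum_{i\in\text{fold }j}D(O_i)(I_k-\Pi)z_i .
\]
Given $(\omega,\G)$, the vector $(I_k-\Pi)z_i$ is $\N(0,I_k-\Pi)$ and independent of $(\Pi z_i,\epsilon_i,x_i)$, hence of $D(O_i)$. So $A_j$ has conditional mean zero and conditional covariance matrix at most $C\delta I_k$.

We have $\ho'\Delta_2=\E[R-Q\mid\G_{-1}]=o_p(1)$. By Lemma~\ref{lem:conc}, both $\norm{\Delta_2}^2$ and $\omega'\Delta_2$ therefore equal $\norm{\ho_{-1}}^2-Q+o_p(1)$. This is $O(\delta)+o_p(1)$ by Lemma~\ref{lem:fp}. The limiting Gram matrix of $(\omega,\ho)$ is uniformly nonsingular, so $\norm{\Pi\Delta_2}\le C\delta+o_p(1)$.

Given $(\omega,\G_{-1})$, the variable $\sqrt n(U_1-U_1^0-A_1'\Delta_2)$ is a centered sum of $M$ i.i.d.\ terms. By Taylor's theorem, each has variance at most
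\[
C\bigl(\norm{\Delta_2}^4+\norm{\Pi\Delta_2}^2+|\sigma(Q)-\bar\sigma|^2\bigr).
\]
Lemma~\ref{lem:reg} applies at the intermediate points because $\var(\mu-\bar cz'w)\ge(1-a)(b-\bar c)^2$ whenever $\norm w\le1$. Consequently
\[
\norm{U_1-U_1^0-A_1'\Delta_2}_2\le C\delta^{3/2}+o(1),\qquad \norm{A_1'\Delta_2}_2\le C\delta+o(1).
\]
The same bounds hold with the folds exchanged. The pairs $(A_1,\Delta_1)$ and $(A_2,\Delta_2)$ are i.i.d.\ given $(\omega,\G)$, so
\[
\E[U_1U_2]=\E\tr(\Gamma^2)+O(\delta^{5/2})+o(1),\qquad \Gamma=\E[\Delta_2A_2'\mid\omega,\G].
\]

\emph{The leading term vanishes.} The covariance bound on $A_2$ gives $\norm\Gamma_F\le C$, so it suffices to show $\E\norm\Gamma_F\to0$. Let brackets and $\C$ now refer to the posterior given $\G_{-1}$. Gaussian integration by parts in $(I_k-\Pi)z_i$ gives
\[
\Gamma=n^{-1/2}\,\E\bigl[\langle(\tw-\ho_{-1})\Lambda(\tw)\tw'\rangle\bigm|\omega,\G\bigr](I_k-\Pi),\qquad
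\Lambda(\tw)=\sum_{i\in\text{fold }2}D(O_i)\dot\ell_i(z_i'\tw).
\]
Applying the Cauchy--Schwarz inequality to each column, and using $\norm{\tw}=1$, shows that the matrix in angle brackets has squared Frobenius norm at most $\norm\C_F\langle\Lambda^2\rangle$. The function $\Lambda$ is $\G_{-1}$-measurable. Hence, by Lemmata~\ref{lem:orth} and~\ref{lem:conc},
\[
\E\langle\Lambda^2\rangle=\E\Lambda(\omega)^2\le Cn+Cn^2\E(R-Q)^2\le Cn^2/\lambda_n .
\]
Thus $\E\norm\Gamma_F\le n^{-1/2}(\E\norm\C_F)^{1/2}(\E\langle\Lambda^2\rangle)^{1/2}\le C\sqrt n\,\lambda_n^{-3/4}\to0$, which proves~\eqref{eq:cross}.
\end{proof}

The last lemma is a version of the state evolution result of Rangan et al.\ (2019), proved by their conditioning argument. For a recipe and a parameter $\theta$, let $(\mu,y,x)$ be distributed as one observation, and let $\xi$ be an independent standard normal variable. Starting from $\rho_0=\varsigma_0=0$, define
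\[
r_t=\rho_t\mu+\varsigma_t\xi,\qquad \rho_t=\E[\mu g_t]/\Xi,\qquad \varsigma_t^2=\tau_a\E(g_t-\rho_t\mu)^2,
\]
where $g_t$ is evaluated at $(y,x,r_{t-1})$. Call the recipe \emph{centered} if $\E[\xi g_t]=0$ for all $t$.

\begin{alemma}\label{lem:se}
Let $k/N\to a\in(0,1)$ and $\theta_N\to\theta$. If a recipe is centered under $\theta$, then its output~\eqref{eq:recipe} satisfies $(\hat\pi-\pi)'\Sigma(\hat\pi-\pi)\overset p\to\E(r_T-\mu)^2$.
\end{alemma}

\begin{proof}
By invariance, take $\Sigma=I_k$ and $Z=(\mu/\sqrt\Xi,Z_2)$, where $\mu$ also denotes the vector of the $\mu_i$. Given $\mu$ and the errors, $P$ fixes $\mu$ and is a uniformly random projection of rank $k-1$ on its orthogonal complement. Write $\approx$ for equality of vectors up to $o_p(\sqrt N)$ in norm.

I show by induction that after step $t$ there are $l\le t$ independent $\N(0,I_N)$ vectors $\xi^j$, independent of $\mu$ and the errors, and functions $e_j$ of $(\mu,y,x,\xi_1,\dots,\xi_{j-1})$, with the following properties. Here $e^j$ is the vector obtained by applying $e_j$ to each observation.
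\begin{enumerate}
\item[(a)] The variables $\mu/\sqrt\Xi,e_1,\xi_1,\dots,e_l,\xi_l$ are orthonormal in $L^2$ under $\theta$.
\item[(b)] $He^j\approx\sqrt{\tau_a}\,\xi^j$, and $g^t\approx\rho_t\mu+\sum_jc_je^j$ with $\tau_a\sum_jc_j^2=\varsigma_t^2$.
\item[(c)] The action of $P$ has been revealed on a $P$-invariant subspace $E$, spanned by vectors that are $\approx\mu,e^j,\xi^j$. Given everything revealed, $P$ is a uniformly random projection of rank $k-1-l$ on $E^\perp$.
\end{enumerate}
Since $H\mu=\mu$ and $H$ has bounded norm, (b) gives $r^t\approx\rho_t\mu+\sqrt{\tau_a}\sum_jc_j\xi^j$. Thus $g^{t+1}$ is approximated by applying $g_{t+1}(y,x,\rho_t\mu+\sqrt{\tau_a}\sum_jc_j\xi_j)$ to each observation. This variable depends on the $\xi_j$ through one linear combination, with which it is uncorrelated by centering. So it is uncorrelated with every $\xi_j$. If it lies in the span of $\mu,e_1,\dots,e_l$, the step is complete. Otherwise, let $e_{l+1}$ be its normalized residual.

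By the law of large numbers, the projection $\tilde e$ of $e^{l+1}$ on $E^\perp$ satisfies $\tilde e\approx e^{l+1}$. By (c),
\[
P\tilde e=B\tilde e+\sqrt{B(1-B)}\,\norm{\tilde e}\,\upsilon ,
\]
where $B\overset p\to a$ is a beta variable and $\upsilon$ is an independent uniform unit vector orthogonal to $E$ and $\tilde e$. We may represent $\upsilon$ as the normalized projection of a new standard normal vector $\xi^{l+1}$. Then $He^{l+1}\approx\sqrt{\tau_a}\,\xi^{l+1}$. Adding $\tilde e$ and $\upsilon$ to $E$ completes the induction.

Partition $\hat\pi=(\hat\pi_1,\hat\pi_2')'$, and let $\tilde Z_2$ be the residual from projecting $Z_2$ on $\mu$. Then $\tilde Z_2\hat\pi_2$ is the residual from projecting $Pg^T$ on $\mu$. By (a) and (b), $\norm{\tilde Z_2\hat\pi_2}^2/N\overset p\to a\sum_jc_j^2$. This vector is a function of $P$, $\mu$ and the errors. Given these, $\tilde Z_2\tilde Z_2'$ acts on its range as a standard Wishart matrix of dimension $k-1$ with $N-1$ degrees of freedom. So $\norm{\tilde Z_2\hat\pi_2}^2$ equals $\norm{\hat\pi_2}^2$ times a $\chi^2_{N-k+1}$ variable, and $\norm{\hat\pi_2}^2\overset p\to\varsigma_T^2$. Finally, $\hat\pi_1/\sqrt\Xi=(\mu'g^T-\mu'Z_2\hat\pi_2)/\mu'\mu\overset p\to\rho_T$, since $\mu'Z_2$ is independent of $\hat\pi_2$ given $\mu$.
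\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
The right side of~\eqref{eq:root} has a negative derivative, so it suffices to show that the left side is nondecreasing. The left side is the average over $\epsilon$ of the Fisher information of $v/\sigma+\xi$ given $\epsilon$. Fix $\epsilon$.

If $v$ is self-decomposable and $\sigma<\tilde\sigma$, then $v/\sigma$ has the law of $v/\tilde\sigma$ plus an independent variable. Convolution does not increase Fisher information, so the claim follows.

If $v$ is log-concave, let $\lambda=\sigma^{-2}$ and $W=\var(v\mid u)$. By~\eqref{eq:tweedie}, the information equals $1-\lambda\E W$. As in Lemma~\ref{lem:conc}, $d\E W/d\lambda=-\E W^2$. So the derivative of $\lambda\E W$ is $\E[W(1-\lambda W)]$. This is nonnegative, because the posterior of $v$ is $\lambda$-strongly log-concave, and hence $W\le1/\lambda$ by the Brascamp--Lieb inequality.
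\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $h$ with $\norm{h-h_{\sigma_*}}_2\le\eta_1$. For small $t_0$, the set $\Theta=\{\theta_t:|t|\le t_0\}$ is a compact subset of some $\Theta_L$ on which Assumption U holds. Use the random-effects model, in which the law of $(\omega,Z)$ does not depend on $t$. Let $\gamma=\gamma_{\sigma_*}$, and let $\mu=bz'\omega$ be evaluated at $t=0$. Under $\theta_t$, the density of $(y,x)$ given $(\omega,z)$ is proportional to
\[
(fe^{th})\bigl(y-x\beta-t(1-\gamma t)\mu,\ x-(1-\gamma t)\mu\bigr).
\]
Its score at $t=0$ is $\mu(\psi_1-\gamma\psi_2)+h-\E h$. By continuity, its score at any $t_n\to0$ is within $\eta_1+o(1)$ in $L^2$ of the function $s$ computed under $\theta_{t_n}$.

Let $\mathcal I_n(t)$ be the Fisher information in the $n$ observations once $\omega$ is integrated out. The corresponding score is the conditional mean, given the data, of the sum of the individual scores. Also $\E[S_n\mid\text{data}]=\E[\hat S\mid\text{data}]$, with $\hat S$ from Lemma~\ref{lem:score}. Therefore
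\[
\limsup_n\mathcal I_n(t_n)/n\le\bar J,\qquad \bar J=\bigl\{(J+C\sqrt\delta)^{1/2}+\eta_1\bigr\}^2 .
\]

Given an estimator, truncate it to the interval $\beta\pm\bar t/\sqrt n$. For $|t|\le\bar t/\sqrt n$, the truncated estimator has scaled squared error at most $\min\{n(\hat\beta-\beta_t)^2,4\bar t^{\,2}\}$. The van Trees inequality (Gill and Levit, 1995) states that under a smooth prior density $w$ vanishing at the endpoints, the Bayes mean squared error is at least $(\int\mathcal I_nw+\int\dot w^2/w)^{-1}$. Rescale a fixed such prior, with finite information, to $|t|\le\bar t/\sqrt n$. The limit inferior in the theorem is then at least $(\bar J+C/\bar t^{\,2})^{-1}$, because the suprema dominate the averages over $t$ and $\omega$. Letting $\bar t\to\infty$ and $\delta\to0$ gives $(\sqrt J+\eta_1)^{-2}$, which exceeds $\V_*-\eta$ for small $\eta_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:compare}]
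For $\sigma>0$, let $X=I(0)^{-1}\psi+\sigma\xi\iota$, which has covariance matrix $A=I(0)^{-1}+\sigma^2\iota\iota'$. By~\eqref{eq:tweedie}, $\bar\E X=A\psi_\sigma$. Hence $AI(\sigma)A\preceq A$, or $I(\sigma)^{-1}\succeq A$. This is Stam's inequality. Equality holds if and only if $X$ is a function of $(\epsilon,u)$. Since $\sigma\xi=u-v$, this means that $I(0)^{-1}\psi-v\iota$ does not depend on $v$. As $\E\partial_v\psi=I(0)\iota$, it is equivalent to $\partial_v\psi$ being constant, which is the condition in (iii).

The Cram\'er--Rao inequality gives $I(\sigma)^{-1}\preceq\Omega+\sigma^2\iota\iota'$, with equality if and only if $f_\sigma$ is normal. By characteristic functions, that holds if and only if $f$ is normal.

Let $d(\sigma)=1/I_{22}(\sigma)-\sigma^2$, which is positive by the first paragraph. Equation~\eqref{eq:root} can be rearranged as
\begin{equation}\label{eq:root2}
\frac1{\sigma^2}=\frac1\Xi+\frac1{\tau_\alpha d(\sigma)} .
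\end{equation}
Thus $1/(\Xi-\sigma_*^2)=1/\Xi+\tau_\alpha d(\sigma_*)/\Xi^2$. Since $\det\Omega_*=[I(\sigma_*)^{-1}]_{11}\,d(\sigma_*)$, we get $\V_*=\V(\Omega_*)$. The remaining claims follow because $\V$ is strictly increasing on positive definite matrices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:first}]
Call $\sigma^2$ attainable if $\sigma^2=\var(\mu\mid r_T)$ for some centered recipe. Rescaling $g_T$ turns $r_T$ into $m=\E[\mu\mid r_T]$. By Lemma~\ref{lem:se}, the limiting prediction error is then $\sigma^2$. The value $\Xi$ is attainable, with $g_1=0$.

Given an attainable $\sigma^2>0$, consider appending the function $g=m+\psi_{\sigma,2}(y-x\beta,x-m)/I_{22}(\sigma)$. By~\eqref{eq:tweedie}, $g-\mu$ is uncorrelated with both $m$ and $\mu$, and $\E(g-\mu)^2=d(\sigma)$. So this step is centered, with $\rho_{T+1}=1$ and $\varsigma_{T+1}^2=\tau_ad(\sigma)$. Approximate $\psi_{\sigma,2}$ in $L^2$ by a bounded Lipschitz function. If $\varsigma_T>0$, adjust the coefficient on $m$ slightly to restore centering. This gives attainable values arbitrarily close to
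\[
\Psi(\sigma^2)=\Bigl(\frac1\Xi+\frac1{\tau_ad(\sigma)}\Bigr)^{-1}.
\]
The function $\Psi$ is continuous, $\Psi(\Xi)<\Xi$, and by~\eqref{eq:root2} its only fixed point is $\bar\sigma^2$. Hence $\Psi(\sigma^2)<\sigma^2$ on $(\bar\sigma^2,\Xi]$, and the infimum of the attainable values is at most $\bar\sigma^2$.

Each bounded Lipschitz function is a pointwise limit of rational piecewise linear functions with uniformly bounded suprema and Lipschitz constants. The matrix $H$ has bounded norm. By induction on $t$, using the approximations in the proof of Lemma~\ref{lem:se}, a listed recipe therefore reproduces $g^T/\sqrt N$ for any given centered recipe up to an arbitrarily small error, with probability tending to one. The smallest singular value of $Z\Sigma^{-1/2}/\sqrt N$ converges to $1-\sqrt a>0$, so the same is true of $\Sigma^{1/2}\hat\pi$. Thus for each $\eta>0$, some fixed listed recipe has prediction error at most $\bar\sigma^2+\eta+o_p(1)$.

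Finally, let $\varrho_j^2$ be the prediction error of recipe $j$. Its average squared error on the observations set aside equals the average of $v_i^2$ plus $\varrho_j^2(1+o_p(1))+\varrho_j\,o_p(1)$. This holds uniformly in $j\le\lceil\log N\rceil$, by Chebyshev's inequality and a union bound. The selected recipe therefore satisfies~\eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $\Theta$, $K$ and $\theta_n\to\theta$ as in Appendix~\ref{app:lem}, and fix a large $p$. The estimator is invariant, so we may compute its distribution in the random-effects model.

\emph{Step 1: the first stage is close to the posterior mean.} Fix a fold $j$, and let $\check\omega=\hat\pi_{-j}/\norm{\hat\pi_{-j}}$ and $r=\omega'\check\omega$. Given $(\omega,\G_{-j})$, the regression of $\mu_i$ on $w_i$ is $m_i=c(r^2)\,r\,z_i'\check\omega$, with residual variance $\sigma^2(r^2)$. By~\eqref{eq:risk} and $\bar\sigma^2<\Xi$, we have $r>0$ with probability tending to one, and $\sigma^2(r^2)\le\bar\sigma^2+o_p(1)$. Hence $r\ge\bar Q^{1/2}-o_p(1)$.

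Since $\check\omega$ is $\G_{-j}$-measurable, $\E(r-\check\omega'\ho_{-j})^2\le\E\norm\C_F\to0$. Also $\norm{\ho_{-j}}^2\overset p\to\bar Q$ by Lemma~\ref{lem:fp}. So the Cauchy--Schwarz inequality for $\check\omega'\ho_{-j}$ holds asymptotically with equality, and
\begin{equation}\label{eq:close}
r^2\overset p\to\bar Q,\qquad \norm{c(r^2)\,r\check\omega-\bar c\,\ho_{-j}}\overset p\to0 .
\end{equation}

\emph{Step 2: expansion within a fold.} Rescaling $w_i$ does not affect $\hat\beta_j$ or $\hat\V_j$, so take $w_i=m_i$. Given $(\omega,\G_{-j})$, the fold is an i.i.d.\ sample from the scalar model at $\sigma(r^2)$. Thus $Y_i=(\beta,1)'m_i+\tilde Y_i$, where $\tilde Y_i=(\epsilon_i+\beta u_i,u_i)'$ is independent of $m_i$. The estimator $\tilde\kappa$ is root-$n$ consistent, and $q$ has bounded derivatives. A Taylor expansion and the delta method give
\[
\hat\beta_j-\beta=\frac1M\sum_{i\in\text{fold }j}\frac{m_i\chi_p(\epsilon_i,u_i)}{\Xi-\bar\sigma^2}+o_p(n^{-1/2}),\qquad
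\hat\V_j\overset p\to\frac{\E\chi_p^2}{\Xi-\bar\sigma^2},
\]
where $\chi_p=(1,-\beta)(G'W^{-1}G)^{-1}G'W^{-1}q(\tilde Y)$, and $G,W$ are the limits of $\hat G,\hat W$.

Integration by parts shows that $G'W^{-1}q$ is the $L^2$ projection of the location score of $\tilde Y$ on the span of $q$. Trigonometric polynomials are dense in $L^2$. So as $p\to\infty$, $\chi_p$ converges in $L^2$ to the first entry of $I(\bar\sigma)^{-1}\psi_{\bar\sigma}$, which is $[I(\bar\sigma)^{-1}]_{11}\varphi_{\bar\sigma}$. The projection error is continuous in $\theta$ and decreasing in $p$. By Dini's theorem, the supremum over $\Theta$ of the $L^2$ distance between $\chi_p$ and its limit, say $\eta_{K,p}$, tends to zero.

Now compare each fold's sum with $U_j$. Both are centered given $(\omega,\G_{-j})$, so~\eqref{eq:close} and a computation of conditional variances give
\begin{equation}\label{eq:expand}
J(\bar\sigma)\sqrt n(\hat\beta-\beta)=U+\mathrm{Rem}+o_p(1),\qquad \norm{\mathrm{Rem}}_2\le C\sqrt K\,\eta_{K,p}+o(1).
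\end{equation}

\emph{Step 3: $U$ is close to the score.} Take $N$ and $\hat S$ from Lemma~\ref{lem:score}. Letting $p$ grow slowly in~\eqref{eq:expand} shows that $U$ differs by $o_p(1)$ from a function of $O_1,\dots,O_n$. The variable $S_{N+1}-\hat S$ has mean zero given these observations and is bounded in $L^4$, while $U$ is bounded in $L^2$. Truncating $U$ therefore shows that $\E[U(S_{N+1}-\hat S)]\to0$. By Lemmata~\ref{lem:score} and~\ref{lem:folds},
\[
\E(U-\hat S)^2=\E U^2-2\E[US_{N+1}]+\E\hat S^2+o(1)\le C\sqrt\delta+o(1).
\]
Let $d_n(\theta)$ be the bounded Lipschitz distance between the law of $(\sqrt n(\hat\beta-\beta),\hat\V)$ and that of $(\N(0,\V_*),\V_*)$. Combine the last display with~\eqref{eq:expand}, Lemma~\ref{lem:score} and $J(\bar\sigma)=J+O(\delta)$. Since $\Theta$ is compact and the convergent sequence $\theta_n$ was arbitrary,
\begin{equation}\label{eq:final}
\limsup_n\ \sup_{\theta\in\Theta}d_n(\theta)\le C\bigl(K^{-1/4}+\sqrt K\,\eta_{K,p}\bigr).
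\end{equation}

\emph{Step 4: choice of $K_n$ and $p_n$.} Assumption U defines an open subset of each compact metric space $\Theta_L$. Hence there are increasing compact sets $\Theta^{(1)},\Theta^{(2)},\dots$ of the kind used above, such that every sequence in the theorem eventually lies in one of them. By~\eqref{eq:final}, we can choose $K^{(l)},p^{(l)}\ge l$ and increasing $n_l$ such that, with these tuning parameters, $\sup_{\Theta^{(l)}}d_n\le1/l$ for all $n\ge n_l$. Setting $(K_n,p_n)=(K^{(l)},p^{(l)})$ for $n_l\le n<n_{l+1}$ and using the continuity of $\V_*$ completes the proof.
\end{proof}

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W., Kunitomo, N. and Matsushita, Y. (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. \emph{Journal of Econometrics}, 157, 191--204.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business \& Economic Statistics}, 13, 225--235.

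Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. \emph{Information and Inference}, 10, 597--623.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proceedings of the National Academy of Sciences}, 116, 5451--5460.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. \emph{Proceedings of the National Academy of Sciences}, 110, 14563--14568.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 62, 657--681.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2012). Optimal inference for instrumental variables regression with non-Gaussian errors. \emph{Journal of Econometrics}, 167, 1--15.

Chamberlain, G. (2007). Decision theory applied to an instrumental variables model. \emph{Econometrica}, 75, 609--652.

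Chamberlain, G. and Imbens, G. W. (2004). Random effects estimators with many instrumental variables. \emph{Econometrica}, 72, 295--306.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. \emph{Econometric Theory}, 25, 793--805.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probability Theory and Related Fields}, 166, 935--969.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.

Hahn, J. (2002). Optimal inference with many instruments. \emph{Econometric Theory}, 18, 140--168.

Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47, 13--17.

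Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics}, 204, 86--100. arXiv:1504.02911.

Ma, J. and Ping, L. (2017). Orthogonal AMP. \emph{IEEE Access}, 5, 2020--2033.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{Journal of Econometrics}, 38, 301--339.

Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. \emph{IEEE Transactions on Information Theory}, 65, 6664--6684.

S{\o}lvsten, M. (2020). Robust estimation with many instruments. \emph{Journal of Econometrics}, 214, 495--512.
\par}

\end{document}
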